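\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title[Length of the relaxation path]{Length of the relaxation path \\ of an optimal transport problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
As a Bregman relaxation is switched off, the relaxed minimizer of an optimal transport problem on $N$ points travels from the product coupling to an optimal coupling.
This paper asks how long the path can be.
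For the Kullback--Leibler divergence, the supremum of the length over all costs and marginals is $(1+o(1))\log N$ in the maximum norm and $N(\log N)^{1/2+o(1)}$ in the $\ell^1$-norm.
For an arbitrary Bregman divergence the length is bounded in terms of $N$ alone, but for a generic one there is no polynomial bound.
\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is the following family of variational problems.
Let $2\le M\le N$, let $C=(c_{ij})$ be a real $M\times N$ matrix, and let $x\in\mathbb{R}^M$, $y\in\mathbb{R}^N$ be probability vectors.
For $t\ge0$, we minimize
\begin{equation}\label{problem}
t\sum_{i,j}c_{ij}\pi_{ij}+\mathcal{D}_f(\Pi,x\otimes y)
\end{equation}
over all nonnegative matrices $\Pi=(\pi_{ij})$ with row sums $x$ and column sums $y$. Here
\[
\mathcal{D}_f(\Pi,x\otimes y):=\sum_{x_iy_j\neq0}\Big(f(\pi_{ij})-f(x_iy_j)-f'(x_iy_j)(\pi_{ij}-x_iy_j)\Big)
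\]
is the \emph{Bregman divergence} of a strictly convex function $f\in C([0,1])\cap C^1((0,1])$.
The choice $f(r)=r\log r$ gives the \emph{Kullback--Leibler divergence} used by Cuturi~\cite{Cu}.

Takatsu~\cite{Ta} proved that the minimizer $P(t)$ of \eqref{problem} moves continuously from $x\otimes y$ to an optimal coupling.
On the way the transport cost decreases, and the divergence increases to a limit $\Lambda(x,y)$.
We call $P$ the \emph{relaxation path}.
Its entries need not be monotone, so mass may be sent back and forth many times.
We ask how much mass is moved in total, that is, \emph{how long the relaxation path can be}.

The end of the path is well understood.
Cominetti and San Mart\'in~\cite{CS} and Weed~\cite{We} proved exponential convergence for the Kullback--Leibler divergence, and Morikuni, Sakakibara and Takatsu~\cite{MST} treated a class of Bregman divergences.
These estimates start only when $t$ exceeds a threshold depending on $C$, which may be arbitrarily large.
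Gonz\'alez-Sanz, Nutz and Riveros Valdevenito~\cite{GNR} showed that the support is not monotone for quadratic~$f$.
For a strictly convex penalty that is not a sum over the coordinates, the path of a linear program on a square can fail to converge, and so have infinite length (Bolte and Pauwels~\cite{BP}).
We know of no earlier quantitative bound on the length that is uniform in $C$.

Section~2 recalls the basic properties of the path and prepares two lemmas on cycles.
In Section~3, we first bound the length by a constant independent of $f$, $C$, $x$ and $y$ (Theorem~\ref{universal}).
We then show that $\Lambda(x,y)$ controls the length (Theorems~\ref{main} and~\ref{second}).
For the Kullback--Leibler divergence, the length in the maximum norm is at most $\Lambda(x,y)\le\log M$. In particular, this bounds the total variation of every entry of $P$.

Section~4 provides lower bounds.
Let $L_q^{\KL}(M,N)$ be the supremum of the $\ell^q$-length over $C,x,y$ for the Kullback--Leibler divergence.
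Writing $\lesssim$ and $\asymp$ for estimates up to absolute constants, we obtain (Theorem~\ref{sharp}, Corollary~\ref{order})
\begin{gather*}
\log M-2\log\log M-O(1)\le L_\infty^{\KL}(M,N)\le\log M,\\
L_q^{\KL}(M,N)\asymp M^{1/q}\log M\qquad\text{if }N\ge M\log M,\\
N\sqrt{\log N}\lesssim L_1^{\KL}(N,N)\lesssim N\sqrt{\log N\log\log N}\qquad\text{if }N\ge3.
\end{gather*}
We do not know whether the factor $\sqrt{\log\log N}$ is needed.
In Section~5, we prove that for a generic smooth $f$ the worst length exceeds $N^{c\log N}$ for infinitely many $N$ (Theorem~\ref{generic}).
This is caused by the base point $x\otimes y$, through which the matrix $(f'(x_iy_j))$ enters as a second cost.

\section{Relaxation path}
Let $\Pi(x,y)$ be the set of couplings between $x,y$, that is, the constraint set of~\eqref{problem}.
We view $E:=\supp x\times\supp y$ as the edge set of a complete bipartite graph, whose vertices are called rows and columns.
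Matrices are regarded as functions on $E$, with the standard inner product $\langle\cdot,\cdot\rangle$ and the $\ell^q$-norms $\|\cdot\|_q$, where $1\le q\le\infty$.
Products, quotients and functions of matrices are taken entrywise.
Unless more is assumed, $f$ is any function as in the introduction, and $f'(0):=\lim_{r\downarrow0}f'(r)\in[-\infty,\infty)$.

Set $D(t):=\mathcal{D}_f(P(t),x\otimes y)$. We use the following facts, where our $t$ is $1/\gamma$ in~\cite{Ta}.

\begin{proposition}[{\cite[Proposition 3.3, Lemma 3.7, Theorems 3.11, 3.13]{Ta}}]\label{known}
The minimizer $P(t)$ is unique, is continuous in $t$, and converges to an optimal coupling as $t\to\infty$.
The function $\langle C,P(t)\rangle$ is nonincreasing, and $D(t)$ is nondecreasing from $0$ to
\[
\Lambda=\Lambda(x,y):=\min\{\mathcal{D}_f(\Pi,x\otimes y)\mid \Pi\text{ minimizes }\langle C,\cdot\rangle\text{ on }\Pi(x,y)\}.
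\]
If $f'(0)=-\infty$, then $P(t)>0$ on $E$ and $tC+f'(P(t))-f'(x\otimes y)$ has the form $(\alpha_i+\beta_j)$.
\end{proposition}

For $f(r)=r\log r$, the inequality $\pi_{ij}\le y_j$ gives $\Lambda\le-\sum_ix_i\log x_i\le\log M$.

\begin{definition}
The \emph{$\ell^q$-length} of the relaxation path is
\[
\LL_q:=\sup\Big\{\sum_{k=1}^K\|P(t_k)-P(t_{k-1})\|_q\ \Big|\ K\in\mathbb{N},\ 0<t_0<\dots<t_K<\infty\Big\}.
\]
We denote by $L^f_q(M,N)$ its supremum over $C,x,y$, and write $L_q^{\KL}(M,N)$ if $f(r)=r\log r$.
\end{definition}

Since $x,y$ may have zero components, $L^f_q(M,N)$ is nondecreasing in $M$ and $N$.

A \emph{circulation} is a matrix whose row sums and column sums all vanish.
A \emph{cycle} is a circulation $g$ that takes the values $1$ and $-1$ alternately along a simple closed path of the graph and vanishes elsewhere.
A cycle has at most $2M$ edges, so $\|g\|_q\le(2M)^{1/q}$.
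Every circulation $Z$ has a \emph{conformal decomposition} (see~\cite{Ro})
\[
Z=\sum_{g\in\Gamma}\lambda_gg,\qquad\lambda_g>0,\qquad g_eZ_e>0\quad\text{for }g\in\Gamma,\ e\in\supp g,
\]
where $\Gamma$ is a set of at most $MN$ cycles.
Indeed, following positive and negative entries alternately, we find a cycle having the signs of $Z$. We subtract a multiple of it until an entry vanishes, and repeat.
If we always take the first available cycle in a fixed order, the decomposition is a Borel function of $Z$.
Note that $|Z_e|=\sum_{g:\,g_e\neq0}\lambda_g$.

The first lemma is a form of the classical fact that a unit electrical current is at most one on each edge (see~\cite[Chapter~2]{LP}).

\begin{lemma}\label{projection}
Let $\rho>0$ on $E$, and let $T$ be the orthogonal projection onto the circulations with respect to the inner product $(Z,Z')\mapsto\langle\rho Z,Z'\rangle$. Then
\[
\|TU\|_q\le(2M)^{1/q}\|U\|_1\quad\text{for every matrix }U.
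\]
\end{lemma}
\begin{proof}
By linearity, we may assume that $U$ is the indicator of an edge $e$.
Then $Z:=TU$ satisfies $\langle\rho Z,Z'\rangle=\rho_eZ'_e$ for every circulation $Z'$.
Taking $Z'=Z$ gives $Z_e^2\le Z_e$, hence $Z_e\le1$.
For a cycle $g$ in a conformal decomposition of $Z$, taking $Z'=g$ gives $g_e>0$.
Thus $\sum_g\lambda_g=Z_e\le1$, and the lemma follows.
\end{proof}

The second lemma adapts Goemans' bound on geometrically decreasing subset sums (see~\cite{Ra}).

\begin{lemma}\label{count}
Let $b\ge2$ be an integer, and let $g_1,\dots,g_K$ be cycles with $\langle C,g_K\rangle>0$ and $\langle C,g_k\rangle\ge b\langle C,g_{k+1}\rangle$ for $k<K$.
If $R\subset E$ satisfies $(2bK)^{|R|}<b^K$, then there is a circulation $Z$ such that
\[
\supp Z\subset\Big(\bigcup_{k}\supp g_k\Big)\setminus R,\qquad\|Z\|_1\le2MbK,\qquad|\langle C,Z\rangle|\ge\langle C,g_K\rangle.
\]
Consequently, there are $\sigma_1,\dots,\sigma_J>0$ with $J\lesssim MN\log N$ such that
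\begin{equation}\label{cover}
|\langle C,g\rangle|\in\{0\}\cup\bigcup_{k=1}^J[\sigma_k,2\sigma_k)\quad\text{for every cycle }g.
\end{equation}
\end{lemma}
\begin{proof}
The $b^K$ sums $\sum_k\eta_kg_k$ with $\eta_k\in\{0,\dots,b-1\}$ have at most $(2bK)^{|R|}$ distinct restrictions to $R$.
Let $Z$ be the difference of two sums with distinct coefficients and the same restriction.
If $k$ is the first index at which the coefficients differ, then
\[
|\langle C,Z\rangle|\ge\langle C,g_k\rangle-\sum_{l>k}(b-1)\langle C,g_l\rangle
\ge\langle C,g_k\rangle-\sum_{l>k}\langle C,g_{l-1}-g_l\rangle=\langle C,g_K\rangle.
\]
The other two properties of $Z$ are clear.

Now let $\sigma_1$ be the least positive value of $\langle C,g\rangle$, and let $\sigma_{k+1}$ be the least value not below $2\sigma_k$, as long as one exists.
Then \eqref{cover} holds.
The first part with $b=2$ and $R=E$ forces $2^J\le(4J)^{MN}$ if $J\ge1$. Hence $J\lesssim MN\log N$.
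\end{proof}

\section{Upper bounds}
We begin with a comparison along cycles, of a kind familiar for network flows with convex costs~\cite{GV}.

\begin{lemma}\label{monotone}
Let $0<s<t$. Every cycle $g$ in a conformal decomposition of $P(t)-P(s)$ satisfies
\[
-(t-s)\langle C,g\rangle\ge\sum_{e\in\supp g}\big|f'(p_e(t))-f'(p_e(s))\big|>0.
\]
\end{lemma}
\begin{proof}
For small $\varepsilon>0$, both $P(s)+\varepsilon g$ and $P(t)-\varepsilon g$ are couplings.
The matrices $f'(P(s))$ and $f'(P(t))$ are finite by Proposition~\ref{known}, and minimality gives
\[
\langle sC+f'(P(s))-f'(x\otimes y),g\rangle\ge0\ge\langle tC+f'(P(t))-f'(x\otimes y),g\rangle.
\]
We subtract, and note that $f'(p_e(t))-f'(p_e(s))$ has the sign of $g_e$ on $\supp g$.
\end{proof}

In the first part of the next theorem we replace the cost by a matrix of controlled size, in the spirit of Frank and Tardos~\cite{FT}.

\begin{theorem}\label{universal}
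For all $f,C,x,y$, we have $\LL_q\le2\,(2M)^{1/q}(MN)!$.
If moreover $f(r)-\kappa r^2/2$ is convex for some $\kappa>0$, then
\[
\LL_\infty\lesssim\sqrt{\kappa^{-1}\Lambda\,MN\log N}.
\]
\end{theorem}
\begin{proof}
The matrices $W$ such that $\langle W,g\rangle\ge1$ for all cycles $g$ with $\langle C,g\rangle<0$ form a polyhedron. It is nonempty, since it contains a large multiple of $-C$.
A minimal face of this polyhedron is the solution set of linearly independent equations $\langle W,g\rangle=1$.
By Cramer's rule, that face contains a point $W$ with $\|W\|_\infty\le(MN)!$.
For $0<s<t$, decompose $Z:=P(t)-P(s)$ conformally. Lemma~\ref{monotone} yields
\[
(2M)^{-1/q}\|Z\|_q\le\sum_g\lambda_g\le\langle W,P(t)\rangle-\langle W,P(s)\rangle.
\]
Summing over a partition proves the first assertion.

For the second, it suffices to treat partitions whose intervals $[s,t]$ satisfy $t\le2s$.
Suppose $Z\ne0$, choose $e$ with $|Z_e|=\|Z\|_\infty$, and let $\sigma>0$ be the least value of $|\langle C,g\rangle|$ over the cycles of the decomposition passing through $e$.
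By Lemma~\ref{monotone} and the minimality of $P(s)$,
\[
\kappa\|Z\|_\infty\le(t-s)\sigma,\qquad s\sigma\|Z\|_\infty\le-s\langle C,Z\rangle\le D(t)-D(s).
\]
Fix $a>0$. The intervals with $s\sigma>a$ contribute at most $\Lambda/a$ in total.
For each $k$, those with $s\sigma\le a$ and $\sigma\in[\sigma_k,2\sigma_k)$ lie in $[0,2a/\sigma_k]$, so they contribute at most $4a/\kappa$.
Hence $\LL_\infty\le\Lambda/a+4aJ/\kappa$, and we optimize in $a$.
\end{proof}

For smooth $f$, a much better bound comes from estimating the acceleration of the path.

\begin{theorem}\label{main}
Assume that $f\in C^3((0,1])$, $f''>0$, $f'(0)=-\infty$ and $\theta:=\sup|(1/f'')'|<\infty$. Then
\[
\LL_q\le\int_0^\infty t\|\ddot P(t)\|_q\,dt\le(2M)^{1/q}\,\theta\,\Lambda(x,y).
\]
In particular, $\theta=1$ for $f(r)=r\log r$, and $L_q^{\KL}(M,N)\le(2M)^{1/q}\log M$.
\end{theorem}
\begin{proof}
We may assume that $\Pi(x,y)$ is not a single point. By Proposition~\ref{known},
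\begin{equation}\label{foc}
\langle tC+f'(P(t))-f'(x\otimes y),Z\rangle=0\quad\text{for every circulation }Z.
\end{equation}
The implicit function theorem shows that $P$ is $C^2$. Both $\dot P$ and $\ddot P$ are circulations.
Differentiating \eqref{foc} once and twice, we have
\begin{equation}\label{diff}
\langle C+f''(P)\dot P,Z\rangle=0,\qquad\langle f''(P)\ddot P+f'''(P)\dot P^2,Z\rangle=0.
\end{equation}
Taking $Z=\dot P$ in \eqref{foc} and in the first equation of \eqref{diff} gives
\begin{equation}\label{energy}
\dot D=-t\langle C,\dot P\rangle=t\sum_ef''(p_e)\dot p_e^2.
\end{equation}
The second equation of \eqref{diff} says that $\ddot P=TU$, where $T$ is the projection in Lemma~\ref{projection} for $\rho=f''(P)$, and
\[
U:=-\frac{f'''(P)}{f''(P)}\dot P^2=\Big(\frac1{f''}\Big)'(P)\cdot f''(P)\dot P^2.
\]
By \eqref{energy}, $t\|U\|_1\le\theta\dot D$. Hence $t\|\ddot P\|_q\le(2M)^{1/q}\theta\dot D$, and integration gives the second inequality of the theorem.
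It follows that $\dot P(t)$ has a limit as $t\to\infty$. The limit is zero because $P$ is bounded. Therefore
\[
\LL_q=\int_0^\infty\|\dot P(s)\|_q\,ds\le\int_0^\infty\!\!\int_s^\infty\|\ddot P(t)\|_q\,dt\,ds=\int_0^\infty t\|\ddot P(t)\|_q\,dt.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{main} applies to $f(r)=-r^p/p$ for $0<p<1$, with $\theta=(2-p)/(1-p)$.
The condition $f'(0)=-\infty$ cannot be dropped, since $\theta=0$ for $f(r)=r^2/2$.
In that case $\Lambda\le1$, and Theorem~\ref{universal} gives $\LL_\infty\lesssim\sqrt{MN\log N}$.
\end{remark}

When $N$ is close to $M$, the $\ell^1$-bound can be improved.
The reason is that the path cannot keep moving unless edges become permanently negligible, and there are only $MN$ edges.
This resembles the fixing of variables in the algorithm of Tardos~\cite{Tar}.

\begin{theorem}\label{second}
If $f(r)=r\log r$ and $N\ge3$, then $\LL_1\lesssim1+\sqrt{\Lambda\,MN\log\log N}$.
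\end{theorem}
\begin{proof}
By Theorem~\ref{main}, we may assume that $N$ is large. Set $B:=\lceil\log N\rceil$ and $\delta:=N^{-6}$.
In this proof, all integrals and measures refer to $dt/t$ on $(0,\infty)$. Define
\[
Y:=t\dot P,\qquad v:=Y/P,\qquad I:=\langle v,Y\rangle=\sum_ep_ev_e^2.
\]
Then $\LL_1=\int\|Y\|_1$, and $\int I=\Lambda$ by \eqref{energy}. From \eqref{foc} and \eqref{diff},
\begin{equation}\label{log}
\langle\log P(t),Z\rangle=\langle v(t),Z\rangle=-t\langle C,Z\rangle\quad\text{for every circulation }Z.
\end{equation}
Put $d(r,r_0):=r\log(r/r_0)-r+r_0\ge0$. For $s\le t$, it follows from \eqref{log} that
\begin{equation}\label{pyth}
\sum_ed(p_e(t),p_e(s))=D(t)-D(s)+s\langle C,P(t)-P(s)\rangle\le D(t)-D(s).
\end{equation}
The set
\[
A(t):=\{e\in E\mid p_e(t')>\delta\text{ for some }t'\ge t\}
\]
is nonincreasing in $t$. By \eqref{pyth} we have $d(p_e(t'),p_e(t))\le\Lambda$ for $t'\ge t$, so that
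\begin{equation}\label{alive}
|\log p_e(t)|\le\log(1/\delta)+1+\Lambda/\delta\le N^7\quad\text{for }e\in A(t).
\end{equation}

Let $Y(t)=\sum_{g\in\Gamma}\lambda_gg$ be the conformal decomposition. For $g\in\Gamma$, set
\[
\Theta_g:=\langle v,g\rangle=\sum_{e\in\supp g}|v_e|=t|\langle C,g\rangle|.
\]
For $\Gamma'\subset\Gamma$, write $Y[\Gamma']:=\sum_{g\in\Gamma'}\lambda_gg$ and $I[\Gamma']:=\sum_{g\in\Gamma'}\lambda_g\Theta_g$.
The Cauchy--Schwarz inequality and conformality give
\begin{equation}\label{cs}
\|Y[\Gamma']\|_1^2\le\sum_e\frac{Y[\Gamma']_e^2}{p_e}\le\langle v,Y[\Gamma']\rangle=I[\Gamma']\le I.
\end{equation}
We divide $\Gamma$ into four classes:
\begin{itemize}
\item $\Gamma_1$ consists of the cycles with $\Theta_g>B^2$;
\item $\Gamma_2$ consists of the remaining cycles with $\Theta_g\le\delta$ or $\supp g\not\subset A(t)$;
\item $\Gamma_3$ consists of the remaining cycles with $\Theta_g\le B^{-2}$;
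\item $\Gamma_4$ consists of all the others.
\end{itemize}

\emph{The first class.} Since $\Lambda\le B$, we have $\int\|Y[\Gamma_1]\|_1\le2MB^{-2}\Lambda\le2\sqrt{\Lambda MN}$.

\emph{The second class.} For $e\in\supp g$ we have $\lambda_g\le|Y_e|\le p_e\Theta_g$.
Thus each $g\in\Gamma_2$ satisfies either $\lambda_g\le\Theta_g\le\delta$, or $\lambda_g\le\delta\Theta_g$ with $\Theta_g\le B^2$.
By \eqref{cover}, $\Theta_g\le a$ implies
\[
\Theta_g\le\psi_a(t):=\sum_{k:\,t\sigma_k\le a}2t\sigma_k,\qquad\text{where }\int\psi_a=2aJ.
\]
As $|\Gamma|\le MN$, we obtain
\[
\int\|Y[\Gamma_2]\|_1\le2M^2N\int(\psi_\delta+\delta\psi_{B^2})\le8M^2NJB^2\delta\lesssim1.
\]

\emph{The third class.} Let $S:=\{e\mid p_e(B^2t)<p_e(t)/2\}$.
Since $d(r,r_0)\ge r_0/7$ for $r\le r_0/2$, \eqref{pyth} gives $\sum_{e\in S}p_e(t)\le7(D(B^2t)-D(t))$.
Let $\Gamma'$ be the set of cycles in $\Gamma_3$ that avoid $S$.
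An edge $e$ lying on a cycle of $\Gamma_3$ satisfies $|Y_e|\le B^{-2}p_e$, so
\[
I[\Gamma_3\setminus\Gamma']\le B^{-4}\sum_{e\in S}p_e(t)\le7B^{-4}\big(D(B^2t)-D(t)\big).
\]
On the other hand, $Y[\Gamma']$ is a circulation vanishing on $S$. By \eqref{log} and \eqref{cs},
\[
B^4I[\Gamma']^2=\langle v(B^2t),Y[\Gamma']\rangle^2\le I(B^2t)\sum_e\frac{Y[\Gamma']_e^2}{p_e(B^2t)}\le2I(B^2t)\,I[\Gamma'].
\]
Since $\int(D(B^2t)-D(t))=2\Lambda\log B$, these two estimates yield
\[
\int I[\Gamma_3]\le(14\log B+2)B^{-4}\Lambda\lesssim B^{-2}\Lambda.
\]
By \eqref{cover}, the set of $t$ with $\Gamma_3\ne\emptyset$ has measure at most $J\log(2/\delta)\lesssim MNB^2$.
Now \eqref{cs} and the Cauchy--Schwarz inequality give $\int\|Y[\Gamma_3]\|_1\lesssim\sqrt{\Lambda MN}$.

\emph{The fourth class.} In the same way, it suffices to prove that $\Omega:=\{t\mid\Gamma_4\ne\emptyset\}$ has measure $O(MN\log B)$.
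Let $t_1,\dots,t_{2B+1}\in\Omega$ satisfy $t_{k+1}\ge B^5t_k$. We claim that
\[
R:=A(t_1)\setminus A(t_{2B+1})\quad\text{has at least $B/3$ elements.}
\]
There are cycles $g_k$ supported in $A(t_k)\subset A(t_1)$ with $B^{-2}<t_k\langle C,g_k\rangle\le B^2$. In particular, $\langle C,g_k\rangle\ge B\langle C,g_{k+1}\rangle$.
If $|R|<B/3$, then $(2B^2)^{|R|}<B^B$, and Lemma~\ref{count} applies to $g_1,\dots,g_B$ with $b=K=B$.
The resulting circulation $Z$ is supported in $A(t_{2B+1})$. By \eqref{log} and \eqref{alive},
\[
B^{5B}\le t_{2B+1}\langle C,g_B\rangle\le t_{2B+1}|\langle C,Z\rangle|=|\langle\log P(t_{2B+1}),Z\rangle|\le2MB^2N^7.
\]
This is false for large $N$, since $B^{5B}\ge N^{5\log B}$. The claim follows.

Consequently, a sequence in $\Omega$ with successive ratios at least $B^5$ has at most $6MN+2B+1$ terms.
For a maximal such sequence, the intervals $(B^{-5}t_k,B^5t_k)$ cover $\Omega$, and each has measure $10\log B$.
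This proves the theorem.
\end{proof}

\section{Lower bounds}
In this section, $f(r)=r\log r$.
We call $E'\subset E$ \emph{admissible} if it is the support of some coupling, and denote by $Q(E')$ the minimizer of $\mathcal{D}_f(\cdot,x\otimes y)$ among the couplings vanishing outside $E'$.
Since $f'(0)=-\infty$, this minimizer is positive on $E'$.
Lagrange multipliers then provide positive \emph{weights} $a_i,b_j$ such that
\begin{equation}\label{product}
Q(E')_{ij}=a_ib_j\quad\text{for }(i,j)\in E'.
\end{equation}
Thus each column draws its mass from the adjacent rows in proportion to their weights.

\begin{lemma}\label{flag}
If $E_1\supset\dots\supset E_K$ are admissible, then
\[
\sup_C\LL_q\ge\sum_{k=1}^{K-1}\|Q(E_{k+1})-Q(E_k)\|_q.
\]
\end{lemma}
\begin{proof}
Let $E_0:=E$ and $0<\eta<1$.
Set $c_e:=\eta^{2l}$ on $E_l\setminus E_{l+1}$ for $0\le l<K$, and $c_e:=0$ on $E_K$.
For $t_k:=\eta^{1-2k}$, we have $0\le t_kc_e\le\eta$ on $E_k$ and $t_kc_e\ge\eta^{-1}$ outside $E_k$. By minimality,
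\[
\eta^{-1}\sum_{e\notin E_k}p_e(t_k)+D(t_k)\le\eta+\mathcal{D}_f(Q(E_k),x\otimes y).
\]
Hence every limit point of $P(t_k)$ as $\eta\downarrow0$ equals $Q(E_k)$.
\end{proof}

\begin{remark}
Entropy-regularized matchings under edge deletions are studied in \cite{JJST,CST}, where the regularized objective is used as a potential to bound how often a substantial mass can be deleted.
By Lemma~\ref{flag}, Theorems~\ref{main} and~\ref{second} also bound the total movement of $Q(E_k)$ along any admissible sequence of deletions, including the movement on the surviving edges.
\end{remark}

For $q=\infty$, the constant in Theorem~\ref{main} is optimal.

\begin{theorem}\label{sharp}
We have $\log M-2\log\log M-O(1)\le L_\infty^{\KL}(M,N)\le\log M$.
\end{theorem}
\begin{proof}
Only the lower bound for large $M$ remains to be shown. Set
\[
B:=\lceil\log M\rceil,\qquad n:=\Big\lfloor\frac{M-1}{B^2}\Big\rfloor,\qquad\mu:=\frac{1-1/B}{B^2n}.
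\]
Take rows $i\in\mathbb{Z}/n\mathbb{Z}$ of mass $1/n$, and one special column of mass $1/B$ that always stays adjacent to all rows.
Take also $B^2$ groups of columns of mass $\mu$, each group being indexed by $j\in\mathbb{Z}/n\mathbb{Z}$.
When a column with index $j$ has degree $r$, it is adjacent to the rows $j+1,\dots,j+r$.
Initially all degrees are $n$.
For $r=n,\dots,2$ in turn, we lower every degree from $r$ to $r-1$, one column at a time, finishing each group before starting the next.

Consider any stage. Let $s_i$ be the mass that row $i$ would supply if every nonspecial column were shared equally among its neighbors.
A group with constant degree contributes $\mu$ to $s_i$. At most one group has nonconstant degree, and it contributes between $0$ and $r\mu/(r-1)\le2\mu$. Therefore
\[
0<\frac1{Bn}-\mu\le\frac1n-s_i\le\frac1{Bn}+\mu.
\]
In particular, the current edge set is admissible.
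In \eqref{product}, a row of largest weight supplies at least $s_i$ to the nonspecial columns, and a row of smallest weight supplies at most $s_i$.
Comparing their entries in the special column, we find
\[
\frac{\min_ia_i}{\max_ia_i}\ge\frac{1-Bn\mu}{1+Bn\mu}\ge1-\frac2B.
\]
Thus, when a degree is lowered from $r$, an entry of size at least $(1-2/B)\mu/r$ drops to zero.
Lemma~\ref{flag} gives
\[
L^{\KL}_\infty(M,N)\ge\Big(1-\frac2B\Big)\Big(1-\frac1B\Big)\sum_{r=2}^n\frac1r\ge\log n-4.\qedhere
\]
\end{proof}

For $q<\infty$, a single deletion has to move many entries.
We join two parts of a graph by a long chain and let a column draw its mass alternately from the two parts, so that the flow along the whole chain oscillates. Set
\[
\ell_{M,N}:=\min\Big\{M,\sqrt{MN/\log M}\Big\}.
\]

\begin{theorem}\label{lower}
We have $L_q^{\KL}(M,N)\gtrsim\ell_{M,N}^{1/q}\log M$ for $1\le q\le\infty$.
\end{theorem}
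\begin{proof}
Since $L^{\KL}_\infty(2,2)>0$, we may assume that $M$ is large.
All $o(\cdot)$ terms below are uniform as $M\to\infty$. Set $\varepsilon:=10^{-3}$ and
\begin{gather*}
n:=\lfloor M/30\rfloor,\qquad R:=\lfloor\tfrac14\log_{10}n\rfloor,\qquad S:=\lfloor n/R\rfloor,\qquad m:=\min\{\lfloor N/2\rfloor,nR\},\\
\ell:=\lfloor\sqrt{Sm}\rfloor,\qquad\mu:=\frac{\varepsilon}{Sm},\qquad\nu:=m\mu.
\end{gather*}
Then $\ell\asymp\ell_{M,N}$, $\ell\le n\le m$, and $\varepsilon n^{-2}\le\mu\le\varepsilon\ell^{-2}$.
We work with unnormalized masses and divide by the total mass at the end. This does not affect the form \eqref{product}.

\emph{Step 1: links.}
A \emph{link} of width $w$ and size $u$ from a column $U$ to a column $V$ consists of new rows $i_1,\dots,i_w$ and new columns $j_1,\dots,j_w$, all of mass $2u/w$, a new row $i_0$ of mass $2u$, and the edges
\[
(i_k,U),\quad(i_k,j_k),\quad(i_0,j_k),\quad(i_0,V)\qquad\text{for }1\le k\le w.
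\]
The link also adds $u$ to the mass of each of $U$ and $V$.
Its new vertices will have no other edges, and its edges will never be deleted.
By uniqueness and symmetry, the entries of a minimizer $Q(E')$ on the four types of edges are
\begin{equation}\label{entries}
\frac{u-z}w,\qquad\frac{u+z}w,\qquad\frac{u-z}w,\qquad u+z
\end{equation}
for some $z\in(-u,u)$, which we call the \emph{flux}. By \eqref{product},
\begin{equation}\label{ratio}
\frac{b_V}{b_U}=w\Big(\frac{u+z}{u-z}\Big)^2.
\end{equation}

\emph{Step 2: the graph.}
Take columns $U_0,\dots,U_6,V_0,\dots,V_6$.
For $0\le k\le5$, put a link of width $n$ and size $1$ from $U_k$ to $U_{k+1}$, and another from $V_k$ to $V_{k+1}$.
Join $U_0$ to $V_0$ by a \emph{chain} of $\ell$ consecutive links of width $1$ and size $1/\ell$, passing through $\ell-1$ further columns.
We call the ends of the links \emph{hubs}. They are arranged along a path, and all links are directed away from $U_0$.

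Add $m$ \emph{moving columns} of mass $\mu$, and the following \emph{outer rows}, each adjacent to every moving column.
\begin{itemize}
\item A row $*$ of mass $2\nu$, adjacent to $U_3$.
\item For $1\le s\le S$, a row $(s,0)$ of mass $2\nu$, adjacent to $U_0$ and $U_6$.
\item For $1\le s\le S$ and $1\le k\le R$, a row $(s,k)$ of mass $\xi_k:=100^{R+1-k}\mu$. It is adjacent to $U_1$ and $U_6$ if $k$ is even, and to $V_1$ and $V_6$ if $k$ is odd.
\end{itemize}
The edge from $(s,k)$ to $U_6$ or $V_6$ is called its \emph{resting edge}, for $0\le k\le R$.
Besides the masses coming from the links, the hubs receive the following \emph{extra masses}: $U_3$ receives $\nu$, and the mass of each row $(s,k)$ is added to the hub of its resting edge.
The rows and the columns then have the same total mass.

Since $\sum_{k=1}^R\xi_k\le2\sqrt n\,\mu\le\nu$, the outer rows have total mass at most $5S\nu=5\varepsilon$.
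The total mass of all rows is thus at most $53$.
There are at most $17n\le M$ rows and at most $15n+m\le N$ columns.

\emph{Step 3: the deletions.}
For $1\le s\le S$, $1\le j\le m$ and $1\le k\le R$, let $E(s,j,k)$ be obtained from this graph by deleting
\begin{itemize}
\item the resting edges of all rows $(s',k')$ with $s'\le s$;
\item the edge between the row $(s',k')$ and the moving column $j'$, whenever $(s',j',k')$ strictly precedes $(s,j,k)$ lexicographically.
\end{itemize}
Here $k'=0$ is included. These sets decrease in the lexicographic order.

Summing the column constraints over the hubs beyond a given link, we see that its flux is
\begin{equation}\label{flux}
z=(\text{extra mass of these hubs})-(\text{mass sent to them by the outer rows}).
\end{equation}
Hence $|z|\le5\varepsilon$. Moreover, all links of the chain have the same flux
\[
\zeta:=\text{total mass sent to the moving columns by the rows $(s',k')$ with $k'$ odd}.
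\]

Each $E(s,j,k)$ is admissible.
Indeed, put a tiny positive mass on every remaining edge between a row $(s',k')$ and a moving column, and let the row $*$ fill up the moving columns.
Divide the rest of each outer row equally among its remaining edges to hubs.
Then \eqref{flux} and \eqref{entries} complete a coupling, which is positive on all links because $5\varepsilon<1$ and $\zeta$ is tiny.

\emph{Step 4: the flux in the chain.}
Consider $Q(E(s,j,k))$, with the weights normalized by $b_{U_0}=1$. From \eqref{ratio}, $|z|\le5\varepsilon$ and $\zeta\ge0$, we obtain
\begin{equation}\label{hubs}
b_{U_h},\ \frac{b_{V_h}}{b_{V_0}}\in\Big[\frac{n^h}2,\,2n^h\Big]\quad\text{for }0\le h\le6,\qquad
b_{V_0}=\Big(\frac{1+\ell\zeta}{1-\ell\zeta}\Big)^{2\ell}\ge1.
\end{equation}
Each of the rows $*$ and $(s,0)$ sends between $\nu$ and $2\nu$ to its only hub.
Reading the row weights from the edges to the hubs, and using the resting edges for $s'>s$, we find
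\begin{equation}\label{rows}
\begin{gathered}
\frac{\nu}{2n^3}\le a_*\le\frac{4\nu}{n^3},\qquad a_{(s,0)}\ge\nu,\qquad
\sum_{s'>s}\sum_{k'=0}^Ra_{(s',k')}\le n^{-6},\\
a_{(s,k')}\le\frac{2\xi_{k'}}n\quad\text{for }1\le k'\le R.
\end{gathered}
\end{equation}

The rows $(s',k')$ with $s'<s$ are not adjacent to any moving column.
Those with $s'>s$ send at most $\nu n^{-6}/a_*\le2n^{-3}=o(\mu)$ to the moving columns in total.
The moving columns $j'<j$ are not adjacent to any row $(s,k')$.
The moving columns $j'>j$ are still adjacent to $(s,0)$, so together they draw at most
\[
\frac{\nu}{a_{(s,0)}}\sum_{k'=1}^Ra_{(s,k')}\le\frac{4\mu}{\sqrt n}=o(\mu)
\]
from the rows $(s,k')$ with $k'\ge1$.
Thus, up to $o(\mu)$, the flux $\zeta$ is the mass that the column $j$ draws from the rows $(s,k')$ with $k'$ odd.

In particular, $\zeta\le2\mu$. Then \eqref{hubs} gives $b_{V_0}\le\exp(6\ell^2\zeta)\le\exp(12\varepsilon)\le2$, so $b_{U_1},b_{V_1}\le4n$.
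The row $(s,k)$ sends at most $2\mu\le\xi_k/2$ to the moving columns, whence $a_{(s,k)}\ge\xi_k/(8n)$.
By \eqref{rows}, the other neighbors of the column $j$ have total weight at most
\[
\sum_{k'>k}\frac{2\xi_{k'}}n+\frac{4\nu}{n^3}+n^{-6}\le\frac{2\xi_k}{99n}+o\Big(\frac\mu n\Big)\le\frac{a_{(s,k)}}5.
\]
So the column $j$ draws at least $5\mu/6$ from the row $(s,k)$. We conclude that
\[
\zeta\ge\frac{5\mu}6\quad\text{if $k$ is odd},\qquad\zeta\le\frac\mu6+o(\mu)\le\frac\mu3\quad\text{if $k$ is even}.
\]

When we pass from $E(s,j,k)$ to $E(s,j,k+1)$, each of the $4\ell$ entries in the chain therefore changes by at least $\mu/2$.
There are $Sm(R-1)$ such steps. After normalizing the masses, Lemma~\ref{flag} yields
\[
L_q^{\KL}(M,N)\ge\frac{\varepsilon}{106}\,(4\ell)^{1/q}(R-1)\gtrsim\ell_{M,N}^{1/q}\log M.\qedhere
\]
\end{proof}

\begin{corollary}\label{order}
For $3\le M\le N$ and $1\le q\le\infty$,
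\[
\ell_{M,N}^{1/q}\log M\lesssim L_q^{\KL}(M,N)\lesssim\min\big\{M,\ \ell_{M,N}\sqrt{\log\log M}\big\}^{1/q}\log M.
\]
\end{corollary}
\begin{proof}
In view of Theorems~\ref{main} and~\ref{lower}, we only need the second term of the minimum for $N\le M\log M$.
In this range, Theorem~\ref{second} gives $\LL_1\lesssim\ell_{M,N}\sqrt{\log\log M}\,\log M$.
We combine this with $\LL_\infty\le\log M$ and H\"older's inequality $\LL_q\le\LL_1^{1/q}\LL_\infty^{1-1/q}$.
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{lower}, every entry in the chain has total variation of order $\log M$.
Hence the bound $\log M$ has the right order even for a single entry of $P$.
\end{remark}

\section{Generic convex functions}
For the Kullback--Leibler divergence, $\langle f'(x\otimes y),\Pi\rangle$ is constant on $\Pi(x,y)$.
For other $f$ it is not, and the path can then follow a parametric linear program.
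We use the lower bound of Carstensen~\cite{Ca} for parametric shortest paths (see also \cite{MS} and \cite[Theorem~1]{GR}).
It provides $c_0>0$ such that, for every large $n$, there is a simple acyclic directed graph on $n+1$ vertices with the following property.
Its edge weights are affine in $\lambda\in\mathbb{R}$, and the least weight of a path from its source to its sink has at least $n^{c_0\log n}$ linear pieces as a function of~$\lambda$.
The following consequence for assignments is known (see \cite{MS,HY}), and we recall the reduction.

\begin{lemma}\label{shadow}
For every large $n$, there are $n\times n$ matrices $A,B$, numbers $0<\lambda_1<\dots<\lambda_K$ with $K\ge n^{c_0\log n}$, and distinct permutation matrices $S^1,\dots,S^K$, such that $S^k$ is the unique minimizer of $\langle\lambda_kA+B,\cdot\rangle$ over the doubly stochastic matrices.
\end{lemma}
\begin{proof}
Choose one $\lambda_k$ inside each linear piece. After a translation of $\lambda$, these numbers are positive. No path is shortest for two of them.
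Delete the edges entering the source or leaving the sink, identify these two vertices, and add a loop of weight zero at every other vertex.
The permutations of the $n$ vertices that use only edges and loops then correspond to the paths from the source to the sink.
We define $\lambda A+B$ by these weights, giving all other pairs a large constant weight.
A small generic perturbation of $B$ selects, for each $k$, exactly one of the previous minimizing permutations.
\end{proof}

We equip $C([0,1])\cap C^\infty((0,1])$ with uniform convergence on $[0,1]$ together with locally uniform convergence of all derivatives on $(0,1]$. This is a Fr\'echet space. Its subset
\[
\mathcal{X}:=\{f\mid f''>0\text{ on }(0,1],\ f'(0)=-\infty\}
\]
is a $G_\delta$ set, hence a Baire space.

\begin{theorem}\label{generic}
There are $c>0$ and a dense $G_\delta$ subset of $\mathcal{X}$ all of whose members $f$ satisfy
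\[
L_\infty^f(N,N)>N^{c\log N}\quad\text{for infinitely many }N.
\]
\end{theorem}
\begin{proof}
Set $c:=c_0/2$. For fixed $C,x,y,t$, convergence in $\mathcal{X}$ implies uniform convergence of \eqref{problem} on $\Pi(x,y)$, hence convergence of the unique minimizers.
So $f\mapsto L^f_\infty(N,N)$ is lower semicontinuous, and
\[
\mathcal{U}_{N_0}:=\{f\in\mathcal{X}\mid L_\infty^f(N,N)>N^{c\log N}\text{ for some }N\ge N_0\}
\]
is open. By Baire's theorem, it suffices to show that each $\mathcal{U}_{N_0}$ is dense.

Let $f\in\mathcal{X}$ and let $\delta>0$ be small.
Multiplying $f''$ by a smooth cutoff, we get a convex function $f_\delta$ that equals $f$ on $[2\delta,1]$ and is affine on $[0,\delta]$.
It lies between $f$ and the tangent line of $f$ at $2\delta$.
Since $rf'(r)\to0$ as $r\downarrow0$, we have $f_\delta\to f$ as $\delta\downarrow0$.
Fix $\delta$, let $n$ be large with $2/n^2<\delta$ and $N:=2n\ge N_0$, and take $A,B,\lambda_k,S^k$ from Lemma~\ref{shadow}.

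For $1\le i,j\le n$, define
\[
x_i:=\frac{2^{i/n^2}}\tau,\quad y_j:=\frac{2^{(j-1)/n}}\tau,\quad\beta:=\frac1{8n\tau},\quad x_{n+j}:=y_j-\beta,\quad y_{n+i}:=x_i-\beta,
\]
where $\tau:=\sum_{i=1}^n2^{i/n^2}+\sum_{j=1}^n2^{(j-1)/n}-1/8\in[n,4n]$.
Then $x,y\in\mathbb{R}^N$ are probability vectors.
The products $x_iy_j$ with $i,j\le n$ are strictly increasing in $i+n(j-1)$, and
\[
\frac1{32n^2}\le\beta\le\frac1{2\tau^2}<x_iy_j\le\frac2{\tau^2}<\delta.
\]
Therefore, for a large constant $H$, there is a smooth convex function $h$ on $[0,1]$ such that
\[
h=0\ \text{ on }[0,\beta],\qquad h'(x_iy_j)=H\big(i+n(j-1)\big)-B_{ij}\quad\text{for }1\le i,j\le n.
\]
For $\varepsilon,\eta>0$, set
\[
\widetilde f(r):=f_\delta(r)+\varepsilon\big(h(r)+\eta\,r\log r\big).
\]
Then $\widetilde f\in\mathcal{X}$.

Let $F$ be the set of couplings supported on the pairs $(i,j)$, $(i,n+i)$, $(n+j,j)$ with $i,j\le n$.
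The entries of the last two types are forced by the marginals.
Hence $F$ is parametrized by $\pi_{ij}=\beta S_{ij}$ for $i,j\le n$, where $S$ ranges over the doubly stochastic matrices.
Let $C$ equal $A$ on the pairs of the first type, zero on those of the other two types, and a constant $\omega$ elsewhere.
On $F$, the function \eqref{problem} for $\widetilde f$ and $t=\varepsilon\lambda_k$ equals
\[
\varepsilon\beta\Big(\langle\lambda_kA+B,S\rangle+\eta\sum_{i,j}S_{ij}\log S_{ij}\Big)+\text{constant}.
\]
Indeed, $f_\delta$ is affine at all the points that involve $S$, and $\sum_{i,j}(i+n(j-1))S_{ij}$ and $\sum_{i,j}S_{ij}\log(x_iy_j)$ do not depend on $S$.

Choose $\eta$ so small that, for each $k$, the minimizing $S$ is within $1/8$ of $S^k$ in the maximum norm.
Next choose $\varepsilon$ so small that $\widetilde f$ is as close to $f_\delta$ as we wish.
Finally choose $\omega$ so large that each $P(\varepsilon\lambda_k)$ is within $\beta/8$ of the minimizer on $F$.
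Since $\|S^{k+1}-S^k\|_\infty=1$, we obtain
\[
L_\infty^{\widetilde f}(N,N)\ge\frac{(K-1)\beta}2\ge\frac{n^{c_0\log n}-1}{64n^2}>N^{c\log N}
\]
for large $n$. Thus $\widetilde f\in\mathcal{U}_{N_0}$, which proves the density.
\end{proof}

\begin{remark}
The base point $x\otimes y$ is also essential for Theorem~\ref{sharp}.
Take uniform marginals on $n$ points, the cost $A$, and the Kullback--Leibler divergence from a base point proportional to $(\exp(-\omega B_{ij}))$.
As $\omega\to\infty$, the minimizer at $t=\omega\lambda_k$ tends to $S^k/n$. The length is then again larger than any polynomial in $n$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{generic} and Theorem~\ref{universal} show that
\[
N^{c\log N}\le\sup_fL^f_\infty(N,N)\le2\,(N^2)!
\]
for large even $N$. We leave open the true order of this supremum.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BP} J. Bolte and E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, arXiv:2001.07999.
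\bibitem{Ca} P. J. Carstensen, \emph{The complexity of some problems in parametric linear and combinatorial programming}, Ph.D. thesis, University of Michigan, 1983.
\bibitem{CST} J. Chen, A. Sidford and T.-W. Tu, \emph{Entropy regularization and faster decremental matching in general graphs}, arXiv:2312.09077.
\bibitem{CS} R. Cominetti and J. San Mart\'in, \emph{Asymptotic analysis of the exponential penalty trajectory in linear programming}, Math. Programming \textbf{67} (1994), 169--187.
\bibitem{Cu} M. Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, Adv. Neural Inf. Process. Syst. \textbf{26} (2013).
\bibitem{FT} A. Frank and \'E. Tardos, \emph{An application of simultaneous Diophantine approximation in combinatorial optimization}, Combinatorica \textbf{7} (1987), 49--65.
\bibitem{GR} K. Gajjar and J. Radhakrishnan, \emph{Parametric shortest paths in planar graphs}, arXiv:1811.05115.
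\bibitem{GNR} A. Gonz\'alez-Sanz, M. Nutz and A. Riveros Valdevenito, \emph{Monotonicity in quadratically regularized linear programs}, arXiv:2408.07871.
\bibitem{GV} F. Granot and A. F. Veinott, Jr., \emph{Substitutes, complements and ripples in network flows}, Math. Oper. Res. \textbf{10} (1985), 471--497.
\bibitem{HY} P. Hrube\v{s} and A. Yehudayoff, \emph{Shadows of Newton polytopes}, ECCC Report TR20-189, 2020.
\bibitem{JJST} A. Jambulapati, Y. Jin, A. Sidford and K. Tian, \emph{Regularized box-simplex games and dynamic decremental bipartite matching}, arXiv:2204.12721.
\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on trees and networks}, Cambridge University Press, 2016.
\bibitem{MST} K. Morikuni, K. Sakakibara and A. Takatsu, \emph{Error estimate for regularized optimal transport problems via Bregman divergence}, arXiv:2309.11666.
\bibitem{MS} K. Mulmuley and P. Shah, \emph{A lower bound for the shortest path problem}, J. Comput. System Sci. \textbf{63} (2001), 253--267.
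\bibitem{Ra} T. Radzik, \emph{Fractional combinatorial optimization}, Handbook of Combinatorial Optimization, Vol.~1, Kluwer, 1998, 429--478.
\bibitem{Ro} R. T. Rockafellar, \emph{Network flows and monotropic optimization}, Wiley, 1984.
\bibitem{Ta} A. Takatsu, \emph{Relaxation of optimal transport problem via strictly convex functions}, arXiv preprint, February 2021.
\bibitem{Tar} \'E. Tardos, \emph{A strongly polynomial minimum cost circulation algorithm}, Combinatorica \textbf{5} (1985), 247--255.
\bibitem{We} J. Weed, \emph{An explicit analysis of the entropic penalty in linear programming}, arXiv:1806.01879.
\end{thebibliography}
\end{document}
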